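# GLOBAL METRIC SUBREGULARITY OF SEMILINEAR MULTIFUNCTIONS BETWEEN NORMED SPACES AND APPLICATIONS TO MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng characterized, by a growth condition at infinity, the global metric subregularity of a multifunction whose graph is a finite union of polyhedra. This hypothesis excludes every single-valued map into an infinite dimensional space. We allow the graph and the constraint sets to be semilinear, that is, finite Boolean combinations of arbitrary affine subspaces and half-spaces. Finite unions of generalized polyhedra are a special case. For semilinear data in normed spaces with a nonempty solution set, we prove that global metric subregularity holds if and only if the growth condition holds and the distance to the solution set tends to zero with the residual. No completeness, closed graph, or closed range assumption is made, and neither condition can be omitted. We also obtain a local estimate whose slope is independent of the right-hand side, a test in terms of finitely many convex pieces, and a characterization of weak sharp Pareto minima for semilinear multiobjective problems.

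**Key words.** semilinear set, generalized polyhedron, metric subregularity, error bound, weak sharp minima

**AMS subject classifications.** 49J53, 90C29, 90C31

## 1. Introduction

Error bounds for finite dimensional piecewise linear systems are usually proved by applying Hoffman's theorem [5] to each convex piece. For operator equations this method breaks down, because a linear piece with nonclosed range has no error bound. The union of the pieces may nevertheless have one, and our purpose is to determine when it does.

Let $X,Y$ be real normed spaces, $F:X\rightrightarrows Y$, $\Gamma\subset X$, and $E\subset Y$. Put

$$S:=F^{-1}(E)\cap\Gamma,\qquad \rho(x):=d(E,F(x))+d(x,\Gamma),$$

where $d(A,A'):=\inf\{\|a-a'\|:a\in A,\ a'\in A'\}$ and $\inf\emptyset=\infty$.

**Definition 1.1** (see [14]). $F$ is *globally metrically subregular* for $(\Gamma,E)$ if, for some $\tau>0$,

$$d(x,S)\le\tau\rho(x)\tag{1.1}$$

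for all $x\in X$. It is *locally metrically subregular* for $(\Gamma,E)$ if there are $\tau,\kappa>0$ such that (1.1) holds whenever $\rho(x)<\kappa$.

Robinson [10] proved in finite dimensions that local metric subregularity is automatic when the graph is a finite union of polyhedra. Gowda [4] characterized global error bounds for piecewise affine functions on $\mathbb R^n$ by recession functions, and Dolgopolik [3] extended this to error bounds on finite unions of polyhedra. Our starting point is the following result of Zheng and Ng [14, Theorem 3.2].

**Theorem ZN.** *Let $X,Y$ be Banach spaces, let $\operatorname{Gr}(F)$, $\Gamma$, $E$ be finite unions of polyhedra, and let $S\neq\emptyset$. Then $F$ is globally metrically subregular for $(\Gamma,E)$ if and only if*

$$d(x_n,S)\to\infty\ \Longrightarrow\ \rho(x_n)\to\infty.\tag{1.2}$$

A polyhedron is invariant under translations by a subspace of finite codimension. Hence Theorem ZN is finite dimensional after passing to quotients, and it does not apply even to the identity map of $\ell^2$.

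The usual infinite dimensional substitute for a polyhedron is a *generalized polyhedron*, the intersection of a polyhedron with a closed affine subspace (see [2, 8, 9]). For one convex piece in Banach spaces, Hoffman's theorem survives under a closed range assumption [2, Theorem 2.200]. Lim, Tuan, and Yen [7] used generalized polyhedral multifunctions to obtain local error bounds for affine variational inequalities on Hilbert spaces. Zheng and Yang [15] studied vector optimization with piecewise linear maps between general normed spaces. We know of no earlier characterization of global metric subregularity for arbitrary finite unions of generalized polyhedra.

We give one for the larger class of semilinear sets (Definition 2.1). Our main result says that if $\operatorname{Gr}(F)$, $\Gamma$, $E$ are semilinear and $S\neq\emptyset$, then global metric subregularity is equivalent to (1.2) together with

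$$\rho(x_n)\to0\ \Longrightarrow\ d(x_n,S)\to0.\tag{1.3}$$

In particular, for such data every global Hölder error bound improves to a linear one. Condition (1.3) is automatic in Theorem ZN, but it cannot be omitted for a union of three generalized polyhedra in a Hilbert space.

Section 2 collects facts about semilinear sets. In section 3 we prove a substitute for Hoffman's theorem that needs no closed range (Theorem 3.1), and deduce the main result (Theorem 3.2) and an extension of Robinson's theorem (Theorem 3.3). We then express (1.2) and (1.3) in terms of the convex pieces, and identify cases in Banach spaces where (1.2) alone suffices. Section 4 treats weak sharp minima.

## 2. Preliminaries

Subspaces are not assumed closed, and linear maps are not assumed continuous, unless this is stated. Inequalities in $\mathbb R^m$ are componentwise.

**Definition 2.1.** An *algebraic polyhedron* of *shape* $(V,f)$ in a real vector space $Z$ is a set

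$$P=\{z\in z_0+V:\ f(z)\le c\},\tag{2.1}$$

where $V$ is a subspace, $f:Z\to\mathbb R^m$ is linear, $z_0\in Z$, and $c\in\mathbb R^m$. If $Z$ is normed, $V$ is closed, and $f$ is continuous, then $P$ is a *generalized polyhedron*. If also $V=Z$, it is a *polyhedron*. A set is *semilinear* if it is obtained from algebraic polyhedra by finitely many unions, intersections, and complements. A multifunction is semilinear if its graph is.

In finite dimensions this is the usual notion (cf. [6]). A *finite dimensional polyhedron* means a polyhedron in a finite dimensional subspace. For nonempty $P$ as in (2.1), put $P^\infty:=\{z\in V:f(z)\le0\}$. The next lemma is an algebraic form of a known representation (cf. [9] and [14, Lemma 2.1]).

**Lemma 2.1.**

(i) *The nonempty algebraic polyhedra are the sets $L+Q$, where $L$ is a subspace and $Q$ is a nonempty finite dimensional polyhedron. Their linear images are algebraic polyhedra.*

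(ii) *In a normed space, $\operatorname{cl}(L+Q)=\operatorname{cl}(L)+Q$ is a generalized polyhedron.*

(iii) *A nonempty algebraic polyhedron $P$ is the sum of $P^\infty$ and a polytope.*

*Proof.* Given (2.1), put $L:=V\cap\ker f$ and write $V=L\oplus V'$. Then $\dim V'<\infty$ and $P=L+Q$ with $Q:=P\cap(z_0+V')$. Decomposing $Q$ into a polytope and its recession cone [11, section 19] gives (iii).

Conversely, $L+Q=\pi^{-1}(\pi Q)$ for the quotient map $\pi:Z\to Z/L$. Linear images of finite dimensional polyhedra are finite dimensional polyhedra [11, Theorem 19.3]. So $\pi Q$ is cut out of a finite dimensional subspace by finitely many linear inequalities, whose functionals extend to $Z/L$. This proves (i). If $Z$ is normed and $L$ is closed, the extensions can be chosen continuous. Then $L+Q$ is a generalized polyhedron, and (ii) follows. ∎

A *cell* is a nonempty set

$$R=\{z\in A:\ f(z)<c\}\setminus(A_1\cup\dots\cup A_r),\tag{2.2}$$

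where $f$ is linear and $A$ and $A_k\subset A$ are affine subspaces. The inequalities, or the sets $A_k$, may be absent. The *hull* of $R$ is $\widehat R:=\{z\in A:f(z)\le c\}$.

**Lemma 2.2.**

(i) *The semilinear sets are the finite unions of cells.*

(ii) *If a cell $R$ in a normed space meets an affine subspace $B$, then $R\cap B$ is dense in $\widehat R\cap B$. In particular, the closure of a semilinear set is a finite union of generalized polyhedra.*

(iii) *Linear preimages, products, linear images, and sums of semilinear sets are semilinear.*

*Proof.* (i) Cells are semilinear. A semilinear set is a Boolean combination of finitely many affine subspaces and half-spaces $\{g\le\gamma\}$. Classify the points $z$ according to which of these subspaces contain them and according to the signs of the numbers $g(z)-\gamma$. Each nonempty class is a cell, and the given set is a union of classes.

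(ii) Let $z'\in R\cap B$ and $z\in\widehat R\cap B$, with $z\neq z'$. The segment $(z,z']$ satisfies the strict inequalities. It meets each $A_k$ at most once, since $z'\notin A_k$. Hence $z\in\operatorname{cl}(R\cap B)$. The last assertion follows from Lemma 2.1(ii).

(iii) Preimages and products are immediate, and sums are linear images of products. It remains to treat the image of a cell (2.2) under a linear map $U:Z\to Z'$. The argument is of the usual quantifier elimination type.

Let $A=z_0+V$ and $O:=\{z\in A:f(z)<c\}$. In the notation of the preceding proof, $O=L+\operatorname{ri}Q$. If $\pi:Z'\to Z'/U(L)$ is the quotient map, then $U(O)=\pi^{-1}(\operatorname{ri}\pi U(Q))$ by [11, Theorem 6.6]. This set is semilinear.

Put $H:=V\cap\ker U$ and $I:=\{k:A_k+H=A_k\}$. We claim that

$$U(R)=U(O)\setminus\bigcup_{k\in I}U(A_k).$$

Let $z\in O$. The points of $A$ with image $Uz$ form the set $z+H$. If $Uz\in U(A_k)$ for some $k\in I$, then $z+H\subset A_k$, so $Uz\notin U(R)$. Otherwise no $A_k$ contains $z+H$. A real affine space is not a finite union of proper affine subspaces, so some $z'\in z+H$ lies in no $A_k$. Then $z+t(z'-z)\in R$ for all small $t>0$, and $Uz\in U(R)$. ∎

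**Lemma 2.3** (Hoffman [5]). *Let $K$ be a finite dimensional normed space and let $g:K\to\mathbb R^m$ be linear. There is $\gamma>0$ such that*

$$d(u,\{g\le c\})\le\gamma\max_k[g_k(u)-c_k]_+$$

*for all $u\in K$ and all $c$ with $\{g\le c\}\neq\emptyset$.*

We also need a metric version of the covering fact used above.

**Lemma 2.4.** *Let $p_1,\dots,p_q$ be seminorms on $Z$, let $r>0$, and let $a_j,v^j\in Z$ satisfy $p_j(v^j)\ge2r$. There are $n_1,\dots,n_q\in\{0,\dots,q\}$ such that*

$$p_j\Big(a_j+\sum_l n_lv^l\Big)\ge r\qquad(1\le j\le q).$$

*Proof.* Fix $j$ and all $n_l$ with $l\ne j$. By the triangle inequality, at most one value of $n_j$ violates the $j$th inequality. So at most $q(q+1)^{q-1}$ of the $(q+1)^q$ choices violate some inequality. ∎

## 3. Global metric subregularity for semilinear multifunctions

Let $W$ be a normed space. We write $z=(z_X,z_W)$ for points of $X\times W$, and $P_W$ for the projection of $P\subset X\times W$ onto $W$.

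Without a closed range, a small change of $z_W$ within an algebraic polyhedron may force a large change of $z_X$. The first lemma shows that the change of any finitely many linear functionals can still be controlled.

**Lemma 3.1.** *Fix a shape $(V,f)$ in $X\times W$ and a linear map $g$ from $X\times W$ into a finite dimensional normed space. Put $T:=(f,g)$ and $|Tz|:=\max_k|f_k(z)|+\|g(z)\|$. There is $\alpha>0$ with the following property. For every $P$ of shape $(V,f)$, all $z,z^0\in P$, and every $\delta>0$, some $z'\in P$ satisfies*

$$\|z'_W-z^0_W\|<\delta,\qquad |T(z-z')|\le\alpha\|z_W-z^0_W\|.$$

*Proof.* The formula

$$s(u):=\inf\{\|v_W\|:\ v\in V,\ Tv=u\}$$

defines a seminorm on the finite dimensional space $T(V)$. Let $K$ be its kernel. Since all norms on $T(V)/K$ are equivalent, $d(u,K)\le\alpha_0s(u)$ for some $\alpha_0>0$. Let $\bar f$ be the coordinate projection with $f=\bar f\circ T$, and let $\gamma$ be the constant of Lemma 2.3 for $\bar f|_K$.

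Let $P$ be given by (2.1) and put $u:=T(z-z^0)$. Choose $k_0\in K$ with $|u-k_0|\le\alpha_0\|z_W-z^0_W\|$. The system

$$\bar f(k)\le c-f(z^0)$$

is satisfied by $0\in K$. It is also satisfied by $u$, so $k_0$ violates each inequality by at most $|u-k_0|$. By Lemma 2.3 it has a solution $k\in K$ with $|k-k_0|\le\gamma|u-k_0|$.

Since $s(k)=0$, there is $v\in V$ with $Tv=k$ and $\|v_W\|<\delta$. Then $z':=z^0+v\in P$ and $T(z-z')=u-k$. Thus $\alpha:=(1+\gamma)\alpha_0$ has the required property. ∎

Fix subspaces $M_j\subset N_j\subset X$ with $\dim N_j/M_j<\infty$ $(1\le j\le q)$. We say that a nonempty set $\Sigma\subset X$ is of *type* $(M_j,N_j)_j$ if

$$\Sigma=\bigcup_{j=1}^q\Sigma_j,\qquad \Sigma_j+M_j=\Sigma_j\subset a_j+N_j,$$

for some points $a_j$ and some possibly empty sets $\Sigma_j$. For $b\in\operatorname{cl}(P_W)$ define

$$\sigma(P,\Sigma,b):=\inf_{\delta>0}\ \sup\{d(z_X,\Sigma):\ z\in P,\ \|z_W-b\|<\delta\}\in[0,\infty].$$

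The next theorem replaces the Lipschitz continuity of sections of a polyhedron (Hoffman [5], Walkup and Wets [12]). It assumes no relation between $P$ and $\Sigma$.

**Theorem 3.1.** *For every shape $(V,f)$ in $X\times W$ and every type $(M_j,N_j)_j$ there is $\tau>0$ such that*

$$d(z_X,\Sigma)\le\sigma(P,\Sigma,b)+\tau\|z_W-b\|\tag{3.1}$$

*for all $P$ of that shape, all $\Sigma$ of that type, all $z\in P$, and all $b\in\operatorname{cl}(P_W)$.*

*Proof.* We first construct $\tau$. Let $\pi_j:X\to X/\operatorname{cl}(M_j)$ be the quotient map. Since $\pi_j(N_j)$ is finite dimensional, there is a continuous projection $\Pi_j$ onto it. If $\Pi_j\pi_jx=0$, then $\pi_jx=(I-\Pi_j)\pi_j(x-y)$ for all $y\in N_j$. Therefore

$$d(x,M_j)\le\|I-\Pi_j\|\,d(x,N_j)\quad\text{whenever }\Pi_j\pi_jx=0.\tag{3.2}$$

Put $g(z):=(\Pi_j\pi_jz_X)_{j}$, take $T$ and $\alpha$ from Lemma 3.1, and let $V_0:=V\cap\ker T$. Call $j$ *controlled* if there is $\gamma>0$ such that

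$$d(v_X,N_j)\le\gamma\|v_W\|\qquad\forall v\in V_0.$$

By (3.2), such an inequality then also holds with $M_j$ in place of $N_j$.

Write $V=V_0\oplus V_1$. The map $T$ is injective on the finite dimensional space $V_1$, so the $V_1$-component of $v\in V$ has norm at most a fixed multiple of $|Tv|$. Consequently there is $\beta>0$ such that

$$d(v_X,M_j)\le\beta(\|v_W\|+|Tv|)\quad\text{for all }v\in V\text{ and all controlled }j.\tag{3.3}$$

We show that $\tau:=\beta(1+\alpha)$ satisfies (3.1).

Let $P,\Sigma,z,b$ be given. We may assume that $\sigma:=\sigma(P,\Sigma,b)$ is finite. Fix $\varepsilon>0$, put $r:=\sigma+\varepsilon$, and choose $\delta\in(0,\varepsilon)$ such that

$$d(y_X,\Sigma)<r\quad\text{for all }y\in P\text{ with }\|y_W-b\|<3\delta.\tag{3.4}$$

Take $z^0\in P$ with $\|z^0_W-b\|<\delta$. Lemma 3.1 gives $z'\in P$ with

$$\|z'_W-b\|<2\delta,\qquad |T(z-z')|\le\alpha(\|z_W-b\|+\delta).\tag{3.5}$$

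Next we move $z'$ away from the sets $\Sigma_j$ whose indices are not controlled, keeping $Tz'$ fixed. Let $J$ be the set of these indices. By scaling, for each $j\in J$ there is $v^j\in V_0$ with

$$d(v^j_X,N_j)=2r,\qquad\|v^j_W\|<\delta/q^2.$$

Apply Lemma 2.4 to the seminorms $y\mapsto d(y_X,N_j)$, $j\in J$. We obtain integers $0\le n_j\le q$ such that $z'':=z'+\sum_{j\in J}n_jv^j$ satisfies

$$d(z''_X,\Sigma_j)\ge d(z''_X,a_j+N_j)\ge r\qquad\forall j\in J.$$

(If $J=\emptyset$, take $z''=z'$.) Moreover, $z''\in P$, $Tz''=Tz'$, and $\|z''_W-b\|<3\delta$.

By (3.4), $d(z''_X,\Sigma_j)<r$ for some $j$, and this $j$ must be controlled. Since $\Sigma_j+M_j=\Sigma_j$ and $z-z''\in V$, (3.3) and (3.5) give

$$\begin{aligned}d(z_X,\Sigma)&\le d(z''_X,\Sigma_j)+d(z_X-z''_X,M_j)\\&\le r+\beta\big(\|z_W-z''_W\|+|T(z-z')|\big)\\&\le\sigma+\varepsilon+\tau(\|z_W-b\|+3\varepsilon).\end{aligned}$$

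Letting $\varepsilon\to0$ proves (3.1). ∎

Now let $F$, $\Gamma$, $E$ be semilinear. Take $W:=X\times Y$ with the sum norm, and define

$$\Phi(x):=(x-\Gamma)\times(F(x)-E).$$

The graph of $\Phi$ is a linear image of $\operatorname{Gr}(F)\times\Gamma\times E$, so it is semilinear. For $b=(u,v)\in W$ put

$$S_b:=\Phi^{-1}(b)=F^{-1}(E+v)\cap(\Gamma+u),$$
$$\rho_b(x):=d(b,\Phi(x))=d(E+v,F(x))+d(x,\Gamma+u).$$

When $S_b\ne\emptyset$, let

$$\omega_b(t):=\sup\{d(x,S_b):\ \rho_b(x)<t\}\qquad(t>0).$$

We omit the subscript when $b=0$. Thus (1.2) says that $\omega$ is finite everywhere, and (1.3) says that $\omega(0+)=0$.

Fix nonempty algebraic polyhedra $P_1,\dots,P_p$, called the *pieces*, with

$$\operatorname{Gr}(\Phi)\subset P_1\cup\dots\cup P_p\subset\operatorname{cl}\operatorname{Gr}(\Phi).$$

They exist by Lemma 2.2. If $\operatorname{Gr}(F)$, $\Gamma$, $E$ are finite unions of generalized polyhedra, one may take the images of the products of these generalized polyhedra. Put $m_i:=d(0,(P_i)_W)$. Since $d(\cdot,S_b)$ is continuous,

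$$\omega_b(t)=\sup\Big\{d(z_X,S_b):\ z\in\bigcup_iP_i,\ \|z_W-b\|<t\Big\}.\tag{3.6}$$

**Lemma 3.2.** *There is $\tau>0$ such that the following hold for all $b$ with $S_b\neq\emptyset$, all $i$, and all $z\in P_i$.*

(i) *If $d(b,(P_i)_W)=0$, then $d(z_X,S_b)\le\omega_b(0+)+\tau\|z_W-b\|$.*

(ii) *If $d(b,(P_i)_W)<t$, then $d(z_X,S_b)\le\omega_b(t)+\tau t+\tau\|z_W-b\|$.*

*Proof.* Write $\operatorname{Gr}(\Phi)$ as a union of cells $R_1,\dots,R_q$, and let $\widehat R_j$ have shape $(V_j,f^j)$. Put

$$N_j:=\{x:(x,0)\in V_j\},\qquad M_j:=\{x\in N_j:f^j(x,0)=0\}.$$

Let $\Sigma_j:=\{x:(x,b)\in\widehat R_j\}$ if $R_j$ meets $X\times\{b\}$, and $\Sigma_j:=\emptyset$ otherwise. The union $\Sigma$ of these sets is of type $(M_j,N_j)_j$, and this type does not depend on $b$. By Lemma 2.2(ii), $S_b\subset\Sigma\subset\operatorname{cl}(S_b)$, so $d(\cdot,\Sigma)=d(\cdot,S_b)$.

Let $\tau$ be the largest of the constants of Theorem 3.1 for this type and the shapes of $P_1,\dots,P_p$. By (3.6),

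$$\sigma(P_i,\Sigma,b')\le\omega_b(t)\quad\text{if }b'\in\operatorname{cl}((P_i)_W)\text{ and }\|b'-b\|<t.$$

Applying (3.1) at such a point $b'$ gives (ii). Letting $t\to0+$ gives (i). ∎

We can now prove the main result.

**Theorem 3.2.** *Let $X,Y$ be normed spaces, let $F$, $\Gamma$, $E$ be semilinear, and let $S\ne\emptyset$. The following are equivalent:*

(i) *$F$ is globally metrically subregular for $(\Gamma,E)$;*

(ii) *(1.2) and (1.3) hold;*

(iii) *(1.3) holds, and $\omega(t)<\infty$ for one $t>\max_im_i$.*

*Moreover, under (1.3) alone, $t^*:=\sup\{t>0:\omega(t)<\infty\}$ is either $\infty$ or one of the positive numbers $m_i$, and (1.1) holds with a single constant on $\{x:\rho(x)<t^*\}$.*

*Proof.* Clearly (i)⇒(ii)⇒(iii). Assume (1.3), and let $I$ be the set of indices $i$ for which some $\tau_i>0$ satisfies

$$d(z_X,S)\le\tau_i\|z_W\|\qquad\forall z\in P_i.$$

If $m_i=0$, then $i\in I$ by Lemma 3.2(i). If $0<m_i<t$ and $\omega(t)<\infty$, then $\|z_W\|\ge m_i$ on $P_i$, and Lemma 3.2(ii) shows that $i\in I$ with

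$$\tau_i=\tau+\frac{\omega(t)+\tau t}{m_i}.$$

Hence $t_0:=\inf\{m_i:i\notin I\}$ belongs to $(0,\infty]$, and $\omega(t)=\infty$ for every $t>t_0$.

Suppose that $\rho(x)<t_0$. For every $w\in\Phi(x)$ with $\|w\|<t_0$, the point $(x,w)$ lies in some $P_i$ with $i\in I$. Taking the infimum over these $w$ gives

$$d(x,S)\le\big(\max_{i\in I}\tau_i\big)\rho(x).$$

So $t^*=t_0$, and the last assertion follows. Under (iii) every index belongs to $I$. Then $t_0=\infty$, which gives (i). ∎

The last assertion is the counterpart of the threshold in [14, Theorem 3.1(ii)]. For the local property, the constant can be chosen independently of the right-hand side, as in Robinson's theorem.

**Theorem 3.3.** *Let $X,Y$ be normed spaces and let $F$, $\Gamma$, $E$ be semilinear. There is $\tau>0$ such that, for every $b=(u,v)$ with $S_b\neq\emptyset$, there is $\kappa>0$ with*

$$d(x,S_b)\le\omega_b(0+)+\tau\rho_b(x)\quad\text{whenever }\rho_b(x)<\kappa.$$

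*In particular, $F$ is locally metrically subregular for $(\Gamma+u,E+v)$ if and only if $\omega_b(0+)=0$, and in that case the constant $\tau$ can be used.*

*Proof.* Choose $\kappa>0$ smaller than every positive number among the $d(b,(P_i)_W)$. If $w\in\Phi(x)$ and $\|w-b\|<\kappa$, then $(x,w)$ lies in a piece to which Lemma 3.2(i) applies. Take the infimum over $w$. The necessity of $\omega_b(0+)=0$ is clear. ∎

The map $x\mapsto\min\{|x|,1\}$ on $\mathbb R$, with $\Gamma=\mathbb R$ and $E=\{0\}$, shows that (1.3) does not imply (1.2). The next examples show what changes in infinite dimensions.

**Example 3.1.** Let $\Gamma=X$ and $E=\{0\}$, and define $B:\ell^2\to\ell^2$ by $Bx:=(x_k/k)_k$. Each graph below is a finite union of generalized polyhedra.

(a) *Condition (1.2) is not sufficient.* Let $X=Y=\ell^2$ and $a:=(1/k)_k$. Put $F(x):=\{Bx\}$ if $|\langle a,x\rangle|<1$, and $F(x):=\{Bx,0\}$ otherwise. Then

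$$S=\{0\}\cup\{x:|\langle a,x\rangle|\ge1\}.$$

The function $d(\cdot,S)$ is bounded, so (1.2) holds. For $x^n:=\frac1{2n}(1,2,\dots,n,0,\dots)$ we have $\langle a,x^n\rangle=1/2$. Hence $d(x^n,S)\ge1/(2\|a\|)$, whereas $\rho(x^n)=1/(2\sqrt n)$. Even local metric subregularity fails.

(b) *The individual pieces need not be subregular.* Let $X=Y=\ell^2$. Put $F(x):=\{Bx\}$ if $x_1\ne0$, and $F(x):=\{Bx,0\}$ if $x_1=0$. Then $d(x,S)=|x_1|\le\rho(x)$ for all $x$, although $B$ is not metrically subregular.

(c) *Hölder bounds on bounded sets need not improve.* On $X=Y=\ell^2\times\ell^2$ let

$$F(x,x'):=\{(x-Bx',B^2x'),\ (x,0)\}.$$

Then $S=\{0\}\times\ell^2$. Since $\|Bx'\|^2\le\|B^2x'\|\,\|x'\|$, we have $d(\cdot,S)\le\rho+\sqrt{r\rho}$ on the ball of radius $r$ about the origin. At the bounded sequence $(e_k/k,e_k)$, where $e_k$ is the $k$th unit vector, the distance is $1/k$ and the residual is $1/k^2$. So it is essential in Theorem 3.3 that $\omega_b$ takes unbounded sequences into account.

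We next express (1.2) and (1.3) through the pieces. The set $S$ is semilinear. When it is nonempty, Lemma 2.2(ii) gives a representation

$$\operatorname{cl}(S)=\bigcup_{j=1}^q\Sigma_j,\qquad\Sigma_j=\{x\in A_j:\ h(x)\in D_j\}\ne\emptyset,\tag{3.7}$$

where $A_j=a_j+N_j$ with $N_j$ a closed subspace, $h:X\to\mathbb R^n$ is linear and continuous, and $D_j\subset\mathbb R^n$ is a polyhedron. For an algebraic polyhedron $P\subset X\times W$ let

$$\Omega(P):=\big\{u\in\mathbb R^n:\ (u,0)\in\operatorname{cl}\{(h(z_X),z_W):z\in P\}\big\}.$$

This is a polyhedron in $\mathbb R^n$ by Lemma 2.1. We say that $P$ *dominates* an affine subspace $A\subset X$ if $d(z_X,A)\le\gamma\|z_W\|$ on $P$ for some $\gamma>0$.

**Lemma 3.3.** *Let $\Sigma$ be a union of sets $\Sigma_1,\dots,\Sigma_q$ of the form in (3.7), and let $P$ be an algebraic polyhedron with $0\in\operatorname{cl}(P_W)$. There is $\tau>0$ with $d(z_X,\Sigma)\le\tau\|z_W\|$ on $P$ if and only if*

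$$\Omega(P)\subset\bigcup\{D_j:\ P\text{ dominates }A_j\}.$$

*Proof.* We first record the standard estimate

$$d(x,\Sigma_j)\le\gamma\big(d(x,A_j)+d(h(x),D_j)\big)\qquad\forall x\in X.\tag{3.8}$$

For $x\in A_j$, Lemma 2.3 gives $u\in h(A_j)\cap D_j$ with $|u-h(x)|$ at most a fixed multiple of $d(h(x),D_j)$. Add to $x$ the image of $u-h(x)$ under a fixed linear right inverse of $h:N_j\to h(N_j)$. The result lies in $\Sigma_j$, which proves (3.8) on $A_j$. The general case follows because $d(\cdot,\Sigma_j)$ and $d(h(\cdot),D_j)$ are Lipschitz.

Suppose that the inclusion holds, and let $z\in P$. Apply Lemma 3.1 with $g(y):=h(y_X)$, letting $z^0_W\to0$ and $\delta\to0$. We obtain $z^k\in P$ with

$$z^k_W\to0,\qquad\limsup_k|h(z_X)-h(z^k_X)|\le\alpha\|z_W\|.$$

The bounded sequence $h(z^k_X)$ has a cluster point, which lies in $\Omega(P)$. Hence $d(h(z_X),D_j)\le\alpha\|z_W\|$ for some $j$ such that $P$ dominates $A_j$. Now (3.8) gives the required bound.

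Conversely, suppose that the bound holds with constant $\tau$. Let $J$ consist of those $j$ for which $P$ does not dominate $A_j$. For $j\in J$ fix $z^j\in P$ with

$$d_j:=d(z^j_X,A_j)>4\tau q^2\|z^j_W\|.$$

Let $u\in\Omega(P)$ and $\varepsilon>0$. Choose $z\in P$ with $|h(z_X)-u|<\varepsilon$ and $\tau\|z_W\|<\varepsilon/2$. Apply Lemma 2.4 on $(X\times W)\times\mathbb R$ to the seminorms $(y,\theta)\mapsto d(y_X-\theta a_j,N_j)$ and the vectors $(2\varepsilon/d_j)(z^j,1)$, $j\in J$. It gives $0\le n_j\le q$ such that the number $\lambda\geq1$ and the point $z'$ defined by

$$\lambda(z',1)=(z,1)+\sum_{j\in J}\frac{2\varepsilon n_j}{d_j}(z^j,1)$$

satisfy $\lambda\,d(z'_X,A_j)\ge\varepsilon$ for all $j\in J$.

By convexity $z'\in P$. The choices of $z$ and $z^j$ give $\lambda\tau\|z'_W\|<\varepsilon$, so $d(z'_X,\Sigma)<\varepsilon/\lambda$. Hence $d(z'_X,\Sigma_j)<\varepsilon$ for some $j\notin J$, and therefore

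$$d\Big(h(z'_X),\bigcup_{j\notin J}D_j\Big)\le\|h\|\varepsilon.$$

As $\varepsilon\to0$, we have $\lambda\to1$ and $h(z'_X)\to u$. Thus $u$ lies in the closed set $\bigcup_{j\notin J}D_j$. ∎

**Theorem 3.4.** *Under the assumptions of Theorem 3.2, and with the representation (3.7), condition (1.3) is equivalent to*

$$\Omega(P_i)\subset\bigcup\{D_j:\ P_i\text{ dominates }A_j\}\quad\text{for all }i\text{ with }m_i=0,\tag{3.9}$$

*and condition (1.2) is equivalent to*

$$\Omega(P_i^\infty)\subset\bigcup\{D_j^\infty:\ P_i^\infty\text{ dominates }N_j\}\quad\text{for all }i.\tag{3.10}$$

*Consequently, $F$ is globally metrically subregular for $(\Gamma,E)$ if and only if (3.9) and (3.10) hold.*

*Proof.* By Lemma 3.2(i) and (3.6), condition (1.3) holds exactly when a bound $d(z_X,S)\le\tau\|z_W\|$ holds on each $P_i$ with $m_i=0$. By Lemma 3.3 this is (3.9).

By Lemma 3.2(ii) and (3.6), condition (1.2) holds exactly when a bound $d(z_X,S)\le\gamma+\tau\|z_W\|$ holds on each $P_i$. Put

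$$S^\infty:=\bigcup_j\{x\in N_j:\ h(x)\in D_j^\infty\}.$$

By Lemma 2.1(iii), $P_i$ and $P_i^\infty$ are at finite Hausdorff distance, and so are $S$ and $S^\infty$. The preceding bound is therefore equivalent to a bound $d(z_X,S^\infty)\le\gamma'+\tau\|z_W\|$ on $P_i^\infty$. By positive homogeneity one can then take $\gamma'=0$. Lemma 3.3 turns this into (3.10). ∎

The inclusions (3.9) and (3.10) take place in $\mathbb R^n$, and each domination question involves one convex piece and one affine subspace. If $X$ and $Y$ are finite dimensional, one can take $A_j=X$ and let $h$ be the identity. Then (3.10) is a recession test of the kind found in [3, 4].

We now give two cases in which (1.3) can be dropped. The local assertion in (i) is essentially known, being the Banach space Hoffman lemma [2] combined with Robinson's argument [10]. In (ii), the closed range condition is deduced from (1.2).

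**Theorem 3.5.** *Let $X,Y$ be Banach spaces, let $\operatorname{Gr}(F)$, $\Gamma$, $E$ be finite unions of generalized polyhedra, and let $S\ne\emptyset$. In each of the following cases, $F$ is globally metrically subregular for $(\Gamma,E)$ if and only if (1.2) holds.*

(i) *$\operatorname{Gr}(F)=\bigcup_i(L_i+Q_i)$ and $\Gamma\times E=\bigcup_j(L'_j+Q'_j)$, where the unions are finite, $Q_i,Q'_j$ are finite dimensional polyhedra, and all the subspaces $L_i$, $L'_j$, $L_i+L'_j$ are closed. In this case $F$ is always locally metrically subregular for $(\Gamma,E)$.*

(ii) *$\operatorname{Gr}(F)=L_F+Q_F$, $\Gamma=L_\Gamma+Q_\Gamma$, and $E=L_E+Q_E$, where $Q_F,Q_\Gamma,Q_E$ are finite unions of finite dimensional polyhedra, and the subspaces $L_F$, $L_\Gamma$, $L_E$, and $L_F+(\{0\}\times L_E)$ are closed.*

*Proof.* (i) By Theorems 3.2 and 3.3 it suffices to verify (1.3). Let $\rho(x_n)\to0$. There are $(x_n,y_n)\in\operatorname{Gr}(F)$ whose distance to $\Gamma\times E$ tends to zero. After splitting into finitely many subsequences, we may assume that

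$$(x_n,y_n)=l_n+q_n\in L+Q,\qquad l'_n+q'_n\in L'+Q',\qquad l_n+q_n-l'_n-q'_n\to0,$$

for fixed members $L+Q$ and $L'+Q'$ of the two unions.

Let $\pi$ be the quotient map by $L+L'$. Then $\pi(q_n-q'_n)\to0$, so the closed set $\pi(Q-Q')$ contains $0$. By Lemma 2.3 there are $\bar q_n\in Q$ and $\bar q'_n\in Q'$ with

$$\pi(\bar q_n-\bar q'_n)=0,\qquad q_n-\bar q_n\to0,\qquad q'_n-\bar q'_n\to0.$$

Thus $l_n+\bar q_n-l'_n-\bar q'_n$ lies in $L+L'$ and tends to zero. By the open mapping theorem it equals $k_n-k'_n$ with $k_n\in L$, $k'_n\in L'$, and $k_n\to0$. The point $l_n-k_n+\bar q_n$ belongs to $\operatorname{Gr}(F)\cap(\Gamma\times E)$, and its distance to $(x_n,y_n)$ tends to zero. Hence $d(x_n,S)\to0$.

(ii) Only sufficiency needs proof. Assume (1.2). By (i), it is enough to show that $L_F+(L_\Gamma\times L_E)$ is closed. This subspace is the projection $\Lambda_W$ of the closed subspace

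$$\Lambda:=\{(x,(u,y)):\ (x,y)\in L_F+(\{0\}\times L_E),\ x-u\in L_\Gamma\}.$$

We have $\operatorname{Gr}(\Phi)=\Lambda+\widetilde Q$ for a set $\widetilde Q$ with finite dimensional span. Put

$$N:=\{x:(x,0)\in\Lambda\},\qquad N':=\{x:(x,0)\in\Lambda+\operatorname{span}\widetilde Q\}.$$

Then $N$ is closed, $\dim N'/N<\infty$, and $S\subset N'$. Fix $x_0\in S$. If $(x,w)\in\Lambda$ and $\|w\|<1$, then $\rho(x_0+x)<1$, so $d(x,N')\le\omega(1)$. By homogeneity,

$$d(x,N')\le\omega(1)\|w\|\qquad\forall(x,w)\in\Lambda.$$

We claim that $d(x,N)\le\gamma\|w\|$ on $\Lambda$ for some $\gamma$. Otherwise there are $(x_n,w_n)\in\Lambda$ with $d(x_n,N)=1$ and $w_n\to0$. The classes of $x_n$ in $X/N$ are bounded and approach the finite dimensional space $N'/N$. After passing to a subsequence and adding elements of $N$, we may assume that $x_n\to\bar x$. Then $d(\bar x,N)=1$ and $(\bar x,0)\in\Lambda$, a contradiction.

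The claim shows that the natural operator from the Banach space $\Lambda/(N\times\{0\})$ into $W$ is bounded below. Its range $\Lambda_W$ is therefore closed. ∎

*Remark.* Case (i) contains Theorem ZN, since there the $L_i$ can be taken closed and of finite codimension. Case (ii) covers $F(x)=Bx+g(h(x))$, where $B$ is any bounded operator, $h:X\to\mathbb R^n$ is linear and continuous, and $g$ is a continuous piecewise affine map into a finite dimensional subspace of $Y$. Here each of $\Gamma$ and $E$ may be a generalized polyhedron or a finite union of polyhedra. Indeed, with $L_F=\{(x,Bx):h(x)=0\}$, the subspace

$$L_F+(\{0\}\times L_E)=\{(x,y):\ h(x)=0,\ y-Bx\in L_E\}$$

is closed.

We end the section with linear regularity. Let $\Theta:=\Theta_1\cap\dots\cap\Theta_m\neq\emptyset$ and $\mu(x):=\max_id(x,\Theta_i)$. Following Bauschke and Borwein [1], the collection is *regular* if $\mu(x_n)\to0$ implies $d(x_n,\Theta)\to0$. It is *linearly regular* if $d(\cdot,\Theta)\le\tau\mu$ for some $\tau$. The two notions agree for closed subspaces of a Hilbert space [1, section 5]. The next result extends [14, Theorem 3.4(iii)].

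**Corollary 3.1.** *A finite collection of semilinear subsets of a normed space, with nonempty intersection $\Theta$, is linearly regular if and only if it is regular and $d(x_n,\Theta)\to\infty$ implies $\mu(x_n)\to\infty$.*

*Proof.* Apply Theorem 3.2 with $Y=X^m$ under the maximum norm, $F(x)=(x,\dots,x)$, $\Gamma=X$, and $E=\Theta_1\times\dots\times\Theta_m$. ∎

## 4. Weak sharp minima

Let $C\subset Y$ be a convex cone, and consider the problem

$$C\text{-}\min F(x)\quad\text{subject to }x\in\Gamma.\tag{4.1}$$

Its sets of Pareto optimal values and, when $\operatorname{int}C\neq\emptyset$, weak-Pareto optimal values are

$$\mathcal V:=F(\Gamma)\setminus\big(F(\Gamma)+(C\setminus\{0\})\big),\qquad\mathcal V_w:=F(\Gamma)\setminus\big(F(\Gamma)+\operatorname{int}C\big).$$

For $E=\mathcal V$ or $E=\mathcal V_w$, the set $S=F^{-1}(E)\cap\Gamma$ is the corresponding solution set. As in [14], problem (4.1) has the *global weak sharp minimum property* with respect to $E$ if $F$ is globally metrically subregular for $(\Gamma,E)$.

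Pareto sets of piecewise linear problems need not be closed (cf. [13, 15]), so Theorem ZN cannot in general be applied with $E=\mathcal V$. The Pareto results of [14] allow nonpolyhedral cones but require $F(\Gamma)+C$ to be convex. For semilinear cones, which include all generalized polyhedral cones, no such convexity is needed.

**Theorem 4.1.** *Let $X,Y$ be normed spaces and let $F$, $\Gamma$, $C$ be semilinear. Let $E$ be $\mathcal V$ or $\mathcal V_w$, and suppose that $E\ne\emptyset$. Then (4.1) has the global weak sharp minimum property with respect to $E$ if and only if (1.2) and (1.3) hold, or equivalently, if and only if (3.9) and (3.10) hold.*

*Proof.* By Lemma 2.2, the sets $F(\Gamma)$, $C\setminus\{0\}$, and $\operatorname{int}C=Y\setminus\operatorname{cl}(Y\setminus C)$ are semilinear. Hence so are $\mathcal V$ and $\mathcal V_w$. Since $\emptyset\neq E\subset F(\Gamma)$, we have $S\ne\emptyset$. Theorems 3.2 and 3.4 now apply. ∎

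*Remark.* For Pareto values, (1.3) is needed even for continuous piecewise affine problems in one variable. Let $X=\Gamma=\mathbb R$, let $Y$ be the Euclidean plane with $C=\mathbb R^2_+$, and put

$$F(x):=\begin{cases}(x+1,0),&x\le-1,\\(0,0),&-1\le x\le0,\\(x,-x),&x\ge0.\end{cases}$$

Then $\mathcal V=\{(x,-x):x>0\}$ and $S=(0,\infty)$. We have $d(x,S)\le\rho(x)+1$ for all $x$, so (1.2) holds. However, $\rho(-1)=0$ and $d(-1,S)=1$.
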